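# Optimal decay rates for unbiased MLMC with scrambled nets in likelihood-free variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased multilevel Monte Carlo (MLMC) supplies gradient estimators for variational Bayes when the likelihood is an intractable integral. With scrambled $(t,s)$-sequences in the inner simulation, He, Xu and Wang proved that the level-$\ell$ correction has second moment $O(2^{-(2-\epsilon)\ell})$, assuming an inverse-square moment of the integrand. We prove that the same estimator attains $o(2^{-r\ell})$, in a summable form, for any $r<4$. It suffices that the relative Hardy–Krause variation has an $r$th moment with a logarithmic weight. The ceiling of this estimator is exactly $\ell^{2(s-1)}2^{-4\ell}$, and a higher-order coupling extends the result to every $r>0$. No multilevel scheme can improve either the rate or the weight. The main tool is a sharp randomized Koksma–Hlawka inequality whose logarithmic factor depends on the variance of the integrand. The upper bounds have counterparts for the re-parameterization gradient.

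## 1. Introduction

Variational Bayes (VB) replaces a posterior $p(\theta|y^*)\propto p(\theta)p(y^*|\theta)$ by a member $q_\lambda$ of a tractable family, with $\lambda$ fitted by stochastic gradient ascent. In approximate Bayesian computation (ABC) and in random effects models, the likelihood is available only as an integral,
$$p(y^*|\theta)=\int_{[0,1]^s}f_\theta(v)\,dv .$$
The gradient is then a nested expectation. Substituting a sample mean for the likelihood, as in Tran, Nott and Kohn [21], generally gives a biased estimator of it.

He, Xu and Wang [9] removed this bias by combining antithetic MLMC [7] with a randomly chosen level [4, 17]. The efficiency of the method is governed by the rate $r$ at which the second moments of the corrections decay. Finite variance and finite expected cost are compatible when $r>1$, and the cost can also have finite variance when $r>2$. For independent inner samples, the bounds in [8, 9, 23] stop at $r=2$. Chopin, Crucinio and Singh [6] discuss the resulting infinite variance of the cost.

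The main theoretical result of [9] concerns randomized quasi-Monte Carlo (RQMC) inner samples. Theorem 5.1 there gives $r=2-\epsilon$ for the score function (SF) gradient, provided that
$$\mathbb E\left[\frac{V_{\rm HK}(f_\theta)^2\,\|\nabla_\lambda\log q_\lambda(\theta)\|_2^2}{f_\theta(v)^2}\right]<\infty, \tag{1.1}$$
where $V_{\rm HK}$ is the Hardy–Krause variation. Theorem 5.2 there is the analogue for the re-parameterization (RP) gradient. The authors note that their proofs do not exploit the antithetic coupling and suggest that a better rate may be possible. Moreover, as we show in Section 6, condition (1.1) fails in two of their own examples.

Other work on nested RQMC treats different estimators. Xu, He and Wang [22] consider risk probabilities. Bartuska et al. [2] analyze a multilevel estimator with a finite top level and no antithetic coupling. Bartuska, Liu and Tempone [3] obtain super-polynomial rates for analytic integrands by taking medians. To our knowledge, the RQMC bounds of [9] for the unbiased estimator have not been improved.

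In this paper we determine the optimal rate. Put $K_\theta=V_{\rm HK}(f_\theta)/p(y^*|\theta)$ and $\log_-y=\max(-\log y,0)$. Our hypothesis is
$$\mathcal A_r:=\mathbb E\left[\Big(1+\log_-^2\frac{f_\theta(v)}{p(y^*|\theta)}\Big)K_\theta^{\,r}\,\|\nabla_\lambda\log q_\lambda(\theta)\|_2^2\right]<\infty . \tag{1.2}$$
Let $\mathcal V_\ell$ denote the second moment of the SF correction at level $\ell$. We prove the following.

- For the estimator of [9] and every $0<r<4$, we have $\sum_{\ell\ge1}2^{r\ell}\mathcal V_\ell\le C\mathcal A_r$. Since (1.1) implies $\mathcal A_2<\infty$, the case $r=2$ already removes the $\epsilon$ under a weaker hypothesis.
- At $r=4$, for digital sequences in base 2 with dyadic sample sizes, $\mathcal V_\ell=O(\ell^{2(s-1)}2^{-4\ell})$. This order cannot be lowered for that estimator.
- A coupling of order $k$ extends the first statement to $r<2k+2$.
- Neither the factor $2^{r\ell}$ nor the weight $\log_-^2$ can be improved by any multilevel scheme, whatever its sampling points and coupling.

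The Koksma–Hlawka inequality alone loses a power of $\log N$, where $N$ is the inner sample size. To reach the exact rate we prove that, for scrambled nets, this logarithm can be replaced by $\log(2+N\sigma^2/V^2)$. Here $\sigma^2$ and $V$ are the variance and the variation of the integrand. For a positive integrand, the relative error is therefore controlled by $N/K_\theta$ alone.

Section 2 describes the estimators, and Section 3 proves the new integration inequality. Section 4 gives the decay rates for the SF and RP gradients. Section 5 contains the lower bounds, Section 6 treats two examples, and Section 7 concludes.

## 2. Unbiased MLMC with RQMC inner sampling

Fix $\lambda$. Let $\theta\sim q_\lambda$ and, independently, $v\sim U[0,1]^s$. We assume that each $f_\theta$ is positive almost everywhere and has finite Hardy–Krause variation. Write
$$W_\theta=\frac{f_\theta}{p(y^*|\theta)},\qquad K_\theta=V_{\rm HK}(W_\theta),\qquad S_\theta=\|\nabla_\lambda\log q_\lambda(\theta)\|_2 .$$
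As in [9], we assume that differentiation and integration may be exchanged. The gradient of the evidence lower bound is then
$$\nabla_\lambda L(\lambda)=\mathbb E\big[\nabla_\lambda\log q_\lambda(\theta)\,\{\log p(y^*|\theta)+\log p(\theta)-\log q_\lambda(\theta)\}\big].$$
The letters $c,C$ denote positive constants that never depend on $\theta$, the level or the integrand.

### 2.1. Scrambled sequences

An elementary box in base $b$ is a product of $b$-adic intervals. A $(t,n,s)$-net consists of $b^n$ points, with exactly $b^t$ in each elementary box of volume $b^{t-n}$. A *run* of length $b^n$ in a sequence consists of the points with indices $ab^n,\dots,(a+1)b^n-1$ for an integer $a\ge0$. In a $(t,s)$-sequence, every run with $n\ge t$ is a $(t,n,s)$-net.

Throughout, scrambling means Owen's nested uniform scrambling [13]. Each scrambled point is uniform, and the scrambled sequence is almost surely a $(t,s)$-sequence.

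A *block* is any set of $N$ consecutive scrambled points. We write $QF$ for the average of $F$ over the block, $IF$ for its integral, and $\sigma^2(F)=I((F-IF)^2)$. We use two known bounds:
$$|QF-IF|\le C\,V_{\rm HK}(F)\,\frac{\log^s(2N)}N\quad\text{almost surely}, \tag{2.1}$$
$$\operatorname{Var}(QF)\le C\,\frac{\sigma^2(F)}{N}. \tag{2.2}$$
For nets, these are the Koksma–Hlawka bound [11] and Owen's variance bound [15]. They extend to blocks by the triangle inequality, because a block splits into at most $2(b-1)$ runs of each length $b^n\le N$.

### 2.2. Antithetic couplings

Fix an integer $k\ge1$. For a function $g$ on a convex set, define
$$\mathcal Bg(x_1,\dots,x_k)=\frac1{k!}\sum_{\emptyset\ne u\subseteq\{1,\dots,k\}}(-1)^{k-|u|}\,|u|^k\,g\Big(\frac1{|u|}\sum_{i\in u}x_i\Big).$$
For polynomials of degree at most $k$, this is the classical polar form, or blossom [16]. In statistical terms it is a generalized jackknife [19].

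Let $M_\ell=M_02^\ell$, and take $k$ independent scramblings of the sequence, independent of $\theta$. At level $\ell$, let $P_i$ be the average of $f_\theta$ over the first $M_\ell$ points of the $i$th scrambling. For $\ell\ge1$, let $P_i^0$ and $P_i^1$ be the averages over the two halves of these points. Set
$$\psi_\ell=\mathcal B\log(P_1,\dots,P_k),\qquad \Delta_0=\psi_0,$$
$$\Delta_\ell=\psi_\ell-2^{-k}\sum_{\omega\in\{0,1\}^k}\mathcal B\log(P_1^{\omega_1},\dots,P_k^{\omega_k}),\qquad \ell\ge1. \tag{2.3}$$
Level $\ell$ uses $kM_\ell$ evaluations of $f_\theta$. For $k=1$ we obtain $\Delta_\ell=\log P_1-\frac12(\log P_1^0+\log P_1^1)$, which is the correction of [9].

**Lemma 2.1.** *We have $\mathcal B1=1$. Given points $x_i^0,x_i^1\in\mathbb R^d$ with midpoints $x_i$, the expression*
$$\mathcal Bg(x_1,\dots,x_k)-2^{-k}\sum_{\omega\in\{0,1\}^k}\mathcal Bg(x_1^{\omega_1},\dots,x_k^{\omega_k})$$
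*is a linear combination of values of $g$ at convex combinations of the $2k$ points, with coefficients depending only on $k$. It vanishes when $g$ is a polynomial of degree at most $k$.*

*Proof.* The form of the expression is clear. For a polynomial $g$ of degree at most $k$, the function $H(x,a)=a^kg(x/a)$ is a homogeneous polynomial of degree $k$, and
$$\mathcal Bg(x_1,\dots,x_k)=\frac1{k!}\sum_u(-1)^{k-|u|}H\Big(\sum_{i\in u}(x_i,1)\Big).$$
By the polarization identity, this is the symmetric $k$-linear form of $H$ evaluated at $(x_1,1),\dots,(x_k,1)$. It is thus affine in each $x_i$, which gives the cancellation. For $g=1$ the form is the product of the last coordinates, so $\mathcal B1=1$. ∎

We put $\mathcal V_\ell=\mathbb E[\Delta_\ell^2S_\theta^2]$. Given an independent random level $\hat\ell$ with $\mathbb P(\hat\ell=\ell)=w_\ell>0$, the SF estimator is
$$\nabla_\lambda\log q_\lambda(\theta)\left[\frac{\Delta_{\hat\ell}}{w_{\hat\ell}}+\log p(\theta)-\log q_\lambda(\theta)\right]. \tag{2.4}$$

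Our moment bounds hold for every $(t,s)$-sequence and every $M_0$. For the expectations to telescope, we also want the two halves to have the same law. This holds in the *dyadic case*, by which we mean a digital sequence in base 2, such as Sobol's, with $M_0$ a power of 2. Indeed, the second half is then a digital shift of the first, and the law of a nested scrambling is invariant under composition with a digital shift.

## 3. A variance-dependent Koksma–Hlawka inequality

For a random variable $X$, write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$.

**Theorem 3.1.** *Let $2\le m<\infty$, $0<V=V_{\rm HK}(F)<\infty$ and $\sigma^2=\sigma^2(F)$. For every block of $N$ points,*
$$\|QF-IF\|_m\le C\,\frac VN\,\log^{s_*/2}\Big(2+\frac{N\sigma^2}{V^2}\Big), \tag{3.1}$$
*where $s_*=s-1$ if the block is a $(t,n,s)$-net and $s_*=s$ otherwise. The constant depends only on $b,s,t,m$.*

We may assume $IF=0$ and $\sigma>0$. We use the Haar decomposition, as in Owen's variance analysis [14].

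For a $b$-adic interval $J$, define the operator $\Pi_J$ as follows. On each of the $b$ children of $J$, the function $\Pi_Jg$ equals the mean of $g$ on that child minus its mean on $J$. Outside $J$ it is zero.

For nonempty $u\subseteq\{1,\dots,s\}$, let $G_u$ be $F$ integrated over the coordinates outside $u$. For an elementary box $R=\prod_{j\in u}J_j$, put
$$F_R=\Big(\bigotimes_{j\in u}\Pi_{J_j}\Big)G_u,\qquad c_R=\sup|F_R|,\qquad H_{u,i}=\sum_{R:\,|R|=b^{-i}}c_R^2 .$$
The $F_R$ are orthogonal, and $F=\sum_u\sum_RF_R$. The partial sum over boxes with all sides at least $b^{-\kappa}$ is the average of $F$ over cubes of side $b^{-\kappa-1}$, so these partial sums converge in $L^m$.

The first lemma is a martingale estimate. Square-function arguments of this kind were used for digitally shifted nets by Skriganov [20].

**Lemma 3.2.** *We have*
$$\|QF\|_m^2\le\frac C{N^2}\sum_u\sum_{i\ge0}\min(1,Nb^{-i})^{2/m}H_{u,i}.$$
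*If the block is a $(t,n,s)$-net, the terms with $i\le n-s-t$ may be omitted.*

*Proof.* Since $\|QH\|_m\le\|H\|_{L^m}$ for every $H$, it suffices to treat finite partial sums.

The scrambling of coordinate $j$ is a random automorphism $\pi$ of the tree of $b$-adic intervals. Let $\pi_J$ be the permutation by which $\pi$ maps the children of $\pi^{-1}(J)$ to those of $J$. Given the permutations at smaller depths, $\pi^{-1}$ is a fixed bijection of the intervals at the depth of $J$. Hence the $\pi_J$ are independent and uniform. Reveal the other coordinates first, and then the $\pi_J$ one at a time in order of depth.

Fix $u\ni j$, and let $X_J$ be a finite sum of terms $QF_R$ whose $j$th side is $J$. Then $X_J$ is known once $\pi_J$ is revealed. Its conditional mean just before that is zero, since each point falling in $J$ is sent to a uniformly distributed child. Thus the $X_J$ are martingale differences. Burkholder's inequality [5] and Minkowski's inequality give
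$$\Big\|\sum_JX_J\Big\|_m^2\le C\Big\|\sum_JX_J^2\Big\|_{m/2}\le C\sum_J\|X_J\|_m^2 .$$
Applying this successively to each $j\in u$, and summing over the finitely many $u$, yields
$$\|QF\|_m^2\le C\sum_u\sum_R\|QF_R\|_m^2 .$$

Let $|R|=b^{-i}$. The function $F_R$ has integral zero and is constant on the cells of a grid of elementary boxes of volume at least $b^{-i-s}$. It therefore sums to zero over any $(t,n,s)$-net with $n\ge i+s+t$. This proves the last assertion.

For a general block, remove all complete runs of length $b^{i+s+t}$. The remaining points belong to at most two such runs. The number $n_R$ of them whose $u$-coordinates lie in $R$ therefore satisfies $n_R\le2b^{s+t}$, and also $\mathbb En_R\le N|R|$. Consequently
$$\mathbb E|NQF_R|^m\le c_R^m\,\mathbb En_R^m\le Cc_R^m\min(1,N|R|),$$
which completes the proof. ∎

The next lemma is deterministic and is the key step. It shows that $H_{u,i}$ can exceed the order $V^2$ only beyond the scale $b^i\approx V^2/\sigma^2$.

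**Lemma 3.3.** *Let $d=|u|$ and $i_0=\lfloor\log_b(V^2/\sigma^2)\rfloor$. Then*
$$H_{u,i}\le Cb^i\sigma^2\qquad\text{and}\qquad H_{u,i}\le CV^2\big(1+(i-i_0)_+\big)^{d-1}.$$

*Proof.* The first bound follows from $c_R^2\le b^d|R|^{-1}\|F_R\|_{L^2}^2$ and orthogonality.

For the second, note that $\sup|F|\le2V$, since $IF=0$. We use the Jordan decomposition of functions of bounded Hardy–Krause variation and their correspondence with measures [1, Theorems 2 and 3]. These give a signed measure $\nu_0$ on the cube, of total variation $\|\nu_0\|\le CV$, with $F(x)=\nu_0([0,x])$ for almost every $x$. (Replacing the two monotone parts by right-continuous versions changes them only on a null set.)

Let $G$ be $G_u$ extended by zero to $\mathbb R^d$. Almost everywhere,
$$G(x)=\int\prod_{j\in u}\mathbf 1_{[y_j,1]}(x_j)\prod_{j\notin u}(1-y_j)\,d\nu_0(y).$$
Relabel the coordinates in $u$ as $1,\dots,d$. The distributional derivative $\nu=\partial_1\cdots\partial_dG$ is then a measure with $\|\nu\|\le CV$. Also $\|G\|_{L^2}\le\sigma$. With $\widehat\nu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\nu(x)$, we have $|\widehat\nu(\xi)|=|\xi_1\cdots\xi_d|\,|\widehat G(\xi)|$.

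*Step 1: comparison with a smoothed sum.* For $\kappa\in\mathbb N_0^d$, write $|\kappa|=\sum_j\kappa_j$. Let $\delta_\kappa G$ be the mixed forward difference of $G$ with steps $b^{-\kappa_j-1}$, and let $R$ have sides $b^{-\kappa_j}$.

Subtracting the mean from a vector in $\mathbb R^b$ gives a linear function of its first differences. Hence the values of $F_R$ are fixed linear combinations of the means of $\delta_\kappa G$ over the children of $R$. It follows that $c_R^2\le C|R|^{-1}\int_R|\delta_\kappa G|^2$. Summing over $R$ and using Plancherel's theorem,
$$H_{u,i}\le Cb^i\sum_{|\kappa|=i}\int|\widehat G(\xi)|^2\prod_{j=1}^d\min(1,b^{-2\kappa_j}\xi_j^2)\,d\xi .$$

The function $\gamma(x)=x^2e^{-x^2}$ satisfies
$$\min(1,x^2)\le C\sum_{l\ge0}\gamma(b^{-l}x),\qquad \sum_{l\in\mathbb Z}\gamma(b^{-l}x)\le C. \tag{3.2}$$
Define $E_i=0$ for $i<0$, and for $i\ge0$ define
$$E_i=b^i\sum_{|\kappa|=i}\int|\widehat G(\xi)|^2\prod_{j=1}^d\gamma(b^{-\kappa_j}\xi_j)\,d\xi .$$
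A multi-index of size $i+l$ dominates at most $(l+1)^{d-1}$ multi-indices of size $i$. The first part of (3.2) thus gives
$$H_{u,i}\le C\sum_{l\ge0}(l+1)^{d-1}b^{-l}E_{i+l}. \tag{3.3}$$
The second part gives $E_i\le Cb^i\sigma^2$, so
$$0\le E_i\le CV^2\qquad\text{for all integers } i\le i_0. \tag{3.4}$$

*Step 2: bounded differences.* Expressing $E_i$ through $\widehat\nu$ and evaluating the Gaussian integrals, we obtain
$$
\begin{aligned}
E_i&=\sum_{|\kappa|=i}\int|\widehat\nu(\xi)|^2\prod_{j=1}^db^{-\kappa_j}e^{-b^{-2\kappa_j}\xi_j^2}\,d\xi\\
&=\pi^{d/2}\iint(a_1*\cdots*a_d)(i)\,d\nu(x)\,d\nu(y).
\end{aligned}
$$
Here $*$ is convolution on $\mathbb Z$, and
$$a_j(l)=\mathbf 1_{\{l\ge0\}}\exp\big(-b^{2l}(x_j-y_j)^2/4\big).$$
Let $\nabla a(l)=a(l)-a(l-1)$. Each $a_j$ takes values in $[0,1]$ and is nonincreasing for $l\ge0$, so $\sum_l|\nabla a_j(l)|\le2$. Therefore
$$|\nabla^{d-1}(a_1*\cdots*a_d)|=|\nabla a_1*\cdots*\nabla a_{d-1}*a_d|\le2^{d-1},$$
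uniformly in $x$ and $y$. This proves
$$|\nabla^{d-1}E_i|\le C\|\nu\|^2\le CV^2\qquad\text{for all } i\in\mathbb Z. \tag{3.5}$$

*Step 3: summation.* By (3.4), the differences $\nabla^lE_{i_0}$ with $0\le l\le d-1$ are bounded in absolute value by $CV^2$. Summing (3.5) $d-1$ times, starting from $i_0$, gives
$$E_i\le CV^2\big(1+(i-i_0)_+\big)^{d-1}.$$
Inserting this in (3.3) finishes the proof. ∎

*Proof of Theorem 3.1.* Let $n=\lceil\log_bN\rceil$, and consider the double sum in Lemma 3.2. By the first bound of Lemma 3.3, the terms with $i\le i_0$ contribute at most $CV^2$. By the second, the remaining terms contribute at most
$$CV^2\sum_{i>i_0}\min(1,b^{n-i})^{2/m}(1+i-i_0)^{s-1}\le CV^2\big(1+(n-i_0)_+\big)^{s}.$$
For a net, only the indices $i>n-s-t$ occur, and the exponent on the right drops to $s-1$. Finally, $1+(n-i_0)_+\le C\log(2+N\sigma^2/V^2)$. ∎

The logarithmic factor for nets is sharp. Roth's theorem [18] states that any $M\ge1$ points satisfy
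$$\int_{[0,1]^s}\big(\#\{i:v_i\in[0,x)\}-Mx_1\cdots x_s\big)^2dx\ge c\log^{s-1}(2+M). \tag{3.6}$$
Let $\delta\le1$ be a power of $b$ with $N\delta\ge b^t$. The strip $[0,\delta)\times[0,1)^{s-1}$ contains exactly $N\delta$ points of the net. Rescale the strip to the unit cube, apply (3.6), and average over the scrambling. This gives a point $x$ in the strip for which $F=\mathbf 1_{[0,x)}$ has $V=1$, $\sigma^2\le\delta$ and
$$\|QF-IF\|_2\ge cN^{-1}\log^{(s-1)/2}(2+N\delta).$$

## 4. Decay of the multilevel corrections

Both gradients involve a function that is singular at zero. The following lemma separates this singularity from the integration error, without the loss of moments that Hölder's inequality would cause.

**Lemma 4.1.** *Let $W$ be positive almost everywhere, and let $Y=QW$ be its average over a block of $N$ points. Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing. Then every bounded random variable $X\ge0$ satisfies*
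$$\mathbb E[g(4Y)X]\le C\,I(g\circ W)\Big(\mathbb EX+\frac{\|X\|_\infty}N\Big).$$

*Proof.* For $z\ge0$, let $\Omega_z=\{v:g(W(v))>z\}$. If $|\Omega_z|>1/2$, then
$$\mathbb E[X\mathbf 1\{g(4Y)>z\}]\le2|\Omega_z|\,\mathbb EX.$$

Suppose instead that $|\Omega_z|\le1/2$. At least three quarters of the points satisfy $W\le4Y$. On the event $g(4Y)>z$, all of these points lie in $\Omega_z$, so $Q\mathbf 1_{\Omega_z}\ge3/4$. By (2.2) and Chebyshev's inequality, this has probability at most $C|\Omega_z|/N$. Hence
$$\mathbb E[X\mathbf 1\{g(4Y)>z\}]\le C|\Omega_z|\,\|X\|_\infty/N.$$
Integrating the two bounds over $z$ proves the lemma. ∎

### 4.1. Score function gradient

From now on, $s_*=s-1$ in the dyadic case and $s_*=s$ otherwise. In the dyadic case the half-blocks are nets, except possibly at finitely many initial levels, which affect only the constants.

**Theorem 4.2.** *Consider the corrections (2.3) of order $k\ge1$, based on any scrambled $(t,s)$-sequence, and let $\mathcal A_r$ be given by (1.2). If $0<r<2k+2$, then*
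$$\sum_{\ell\ge1}2^{r\ell}\,\mathcal V_\ell\le C\mathcal A_r. \tag{4.1}$$
*If $r=2k+2$, then for all $\ell\ge1$,*
$$\mathcal V_\ell\le C\mathcal A_r\,\ell^{(k+1)s_*}\,2^{-r\ell}. \tag{4.2}$$
*The constants depend only on $b,s,t,k,r,M_0$.*

*Proof.* Fix $\theta$, and write $\mathbb E_\theta$ for expectation over the scramblings. Put
$$W=W_\theta,\qquad K=K_\theta,\qquad A=I(1+\log_-^2W),\qquad N=M_{\ell-1},\qquad m=2k+2.$$
If $K=0$, then $W$ is constant and $\Delta_\ell=0$, so assume $K>0$. Let $Y_1,\dots,Y_{2k}$ be the averages of $W$ over the $2k$ half-blocks, and set
$$\eta=\max_j|Y_j-1|,\qquad \underline Y=\min_jY_j .$$

Since $W\ge0$ almost everywhere and $IW=1$, we have $I|W-1|\le2$. Also $\sup|W-1|\le2K$. Hence $\sigma^2(W)\le4\min(K,K^2)$. Apply Theorem 3.1 to $\mathbb E_\theta\eta^m$ and (2.1) to $\|\eta\|_\infty$. Because $\log^{sm}(2N)/N$ is bounded, we get
$$\mathbb E_\theta\eta^m+\frac{\|\eta\|_\infty^m}N\le C\Big(\frac KN\Big)^m\log^{ms_*/2}\Big(2+\frac{4N}{\max(1,K)}\Big). \tag{4.3}$$

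Let $T_k$ be the Taylor polynomial of degree $k$ of $\log$ at 1. Treating the ranges $y<1/2$, $1/2\le y\le3/2$ and $y>3/2$ separately shows that
$$|\log y-T_k(y)|\le C|y-1|^{k+1}(1+\log_-y),\qquad y>0.$$
By Lemma 2.1, $\Delta_\ell$ is unchanged when $f_\theta$ is replaced by $W$, and again when $\log$ is replaced by $\log-T_k$. This gives the two pathwise bounds
$$\Delta_\ell^2\le C\max_j\log^2Y_j,\qquad \Delta_\ell^2\le C\eta^m(1+\log_-^2\underline Y). \tag{4.4}$$

We apply Lemma 4.1 to each $Y_j$ with $g(y)=1+\log_-^2y$, noting that $g(y)\le Cg(4y)$. Take first $X=1$. Since $\log^2y\le Cy$ for $y\ge1$ and $\mathbb E_\theta Y_j=1$, the first bound in (4.4) yields $\mathbb E_\theta\Delta_\ell^2\le CA$. Next take $X=\eta^m$ in the second bound and use (4.3). Together these give
$$\mathbb E_\theta\Delta_\ell^2\le CA\min\left\{1,\ \Big(\frac KN\Big)^m\log^{ms_*/2}\Big(2+\frac{4N}{\max(1,K)}\Big)\right\}. \tag{4.5}$$
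The logarithm is at most $C\ell$. Multiplying by $S_\theta^2$ and integrating over $\theta$ proves (4.2).

If $r<m$, choose $\rho\in(r,m)$. The minimum in (4.5) is at most $C\min(1,K/N)^\rho$. Summing two geometric series over $N=M_0,2M_0,4M_0,\dots$, we find
$$\sum_NN^r\min(1,K/N)^\rho=\sum_{N\le K}N^r+K^\rho\sum_{N>K}N^{r-\rho}\le CK^r. \tag{4.6}$$
Hence $\sum_{\ell\ge1}2^{r\ell}\mathbb E_\theta\Delta_\ell^2\le CAK^r$. Multiplying by $S_\theta^2$ and integrating over $\theta$ proves (4.1). ∎

To compare with [9, Theorem 5.1], note that $V_{\rm HK}(f_\theta)/f_\theta=K_\theta/W_\theta$. We have $\log_-y\le1/y$, and $I(W_\theta^{-2})\ge1$ by Jensen's inequality. So $\mathcal A_2$ is at most twice the expectation in (1.1). With $k=1$, condition (1.1) therefore gives $\sum_{\ell\ge1}4^\ell\mathcal V_\ell<\infty$.

**Corollary 4.3.** *In the dyadic case, suppose that $\mathcal A_r<\infty$ for some $1<r<2k+2$, and that*
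$$\mathbb E\left[S_\theta^2\Big(1+\log_-^2W_\theta(v)+\log^2p(y^*|\theta)+\log^2\frac{p(\theta)}{q_\lambda(\theta)}\Big)\right]<\infty .$$
*Let $w_\ell\propto2^{-\alpha\ell}$ with $1<\alpha\le r$. Then (2.4) is unbiased and has finite variance, and its cost has finite moments of all orders below $\alpha$.*

*Proof.* As in the proof of Theorem 4.2, and using $\mathcal B1=1$, we have $\mathbb E_\theta\psi_\ell^2\le C(A+\log^2p(y^*|\theta))$. Thus $\mathcal V_0<\infty$, and (4.1) gives $\sum_{\ell\ge0}\mathcal V_\ell/w_\ell<\infty$. So (2.4) is square integrable.

For almost every $\theta$ with $S_\theta>0$, we have $A<\infty$. The scramblings are independent and the halves have equal laws, so $\mathbb E_\theta\Delta_\ell=\mathbb E_\theta\psi_\ell-\mathbb E_\theta\psi_{\ell-1}$. By (2.1), $\psi_\ell\to\log p(y^*|\theta)$ uniformly over almost all scramblings. This proves unbiasedness. The cost is $kM_02^{\hat\ell}$ evaluations, which gives the last claim. ∎

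In particular, if the hypotheses hold for some $r\in(2,4)$, the estimator of [9] can have both finite variance and a cost of finite variance.

**Remark 4.4.** Nested scrambling is used only to control logarithmic factors. Consider any randomization with uniform marginals that satisfies (2.1), such as linear scrambling with a digital shift [10]. Since $\log_-^2$ is convex, Jensen's inequality gives $\mathbb E_\theta\log_-^2Y_j\le A$. Then (4.4) and (2.1) yield $\mathcal V_\ell\le C\mathcal A_r\,\ell^{sr}2^{-r\ell}$ for $0<r\le2k+2$.

### 4.2. Re-parameterization gradient

Let $\theta=\Gamma(\boldsymbol u;\lambda)$, where the law of $\boldsymbol u$ does not depend on $\lambda$. The RP gradient requires an estimator of $\nabla_\theta\log p(y^*|\theta)$. Define $\tilde\Delta_\ell$ as in (2.3), with $f_\theta$ replaced by the pair $(f_\theta,\nabla_\theta f_\theta)$ and $\log$ replaced by the ratio $(y,z)\mapsto z/y$. For $k=1$ this is the RP correction of [9]. Put
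$$K'_\theta=\frac1{p(y^*|\theta)}\Big(\sum_iV_{\rm HK}(\partial_{\theta_i}f_\theta)^2\Big)^{1/2},$$
which we assume to be finite. We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Theorem 4.5.** *Let $0<r<2k+2$ and $0<r'\le2k$, with $r'>r-2$. Then*
$$
\begin{aligned}
&\sum_{\ell\ge1}2^{r\ell}\,\mathbb E\|\nabla_\lambda\Gamma(\boldsymbol u;\lambda)\tilde\Delta_\ell\|_2^2\\
&\qquad\le C\,\mathbb E\left[\frac{\|\nabla_\lambda\Gamma(\boldsymbol u;\lambda)\|_{\max}^2}{W_\theta(v)^2}\Big(\|\nabla_\theta\log p(y^*|\theta)\|_2^2\,K_\theta^r+(K_\theta')^2K_\theta^{r'}\Big)\right].
\end{aligned}
$$

*Proof.* Keep the notation from the proof of Theorem 4.2, and put $\zeta=\nabla_\theta\log p(y^*|\theta)$. Write the half-block averages of $\nabla_\theta f_\theta/p(y^*|\theta)$ as $\zeta+Z_j$, and let $\eta'=\max_j\|Z_j\|_2$. Then $\tilde\Delta_\ell$ is the correction of the function $\zeta/y+z/y$ at the points $(Y_j,Z_j)$.

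We use the identity
$$\frac1y=\sum_{i=0}^{n-1}(1-y)^i+\frac{(1-y)^n}y .$$
If $\eta\le1$, take $n=k+1$ in the term $\zeta/y$ and $n=k$ in the term $z/y$. The polynomial parts have degree at most $k$ and cancel by Lemma 2.1. If $\eta>1$, bound the two terms directly. In both cases,
$$\|\tilde\Delta_\ell\|_2^2\le\frac C{\underline Y^2}\Big(\|\zeta\|_2^2\min(1,\eta)^{2k+2}+(\eta')^2\min(1,\eta)^{2k}\Big).$$

By (2.1),
$$(\eta')^2\min(1,\eta)^{2k}\le(\eta')^2\eta^{r'}\le C(K'_\theta)^2K^{r'}\Big(\frac{\log^s(2N)}N\Big)^{2+r'}.$$
Now apply Lemma 4.1 with $g(y)=y^{-2}$, and use (4.3) for the term containing $\zeta$. For $\rho\in(r,2k+2)$ this gives
$$\mathbb E_\theta\|\tilde\Delta_\ell\|_2^2\le C\,I(W^{-2})\left[\|\zeta\|_2^2\min(1,K/N)^\rho+(K'_\theta)^2K^{r'}\Big(\frac{\log^s(2N)}N\Big)^{2+r'}\right].$$
Multiply by $N^r$ and sum over the levels, using (4.6) and $2+r'>r$. Finally, use $\|\nabla_\lambda\Gamma\,\tilde\Delta_\ell\|_2\le C\|\nabla_\lambda\Gamma\|_{\max}\|\tilde\Delta_\ell\|_2$ and integrate over $\boldsymbol u$. ∎

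For $k=1$ and $r=r'=2$, the expectation on the right is the one assumed finite in [9, Theorem 5.2], with its last summand omitted. So the $\epsilon$ disappears from that theorem too. Higher moments of $K_\theta$ give every rate below 4.

## 5. Lower bounds

We now show that (4.1) cannot be improved by changing the sampling points or the coupling. Throughout this section, $q_\lambda$ is any variational density with $\mathbb P(S_\theta>0)>0$. A *model* is a measurable family of positive integrands $f_\theta$.

A *multilevel scheme* is a sequence of jointly measurable randomized algorithms $D_\ell$, $\ell\ge0$. The algorithm $D_\ell$ receives $\theta$ and evaluates an integrand $F$ at no more than $c_02^\ell$ points, which may be chosen adaptively. It returns a real number $D_\ell(\theta,F)$. We require that
$$\sum_{\ell\ge0}\mathbb E\,D_\ell(\theta,F)=\log IF \tag{5.1}$$
for every $\theta$ and every positive step function $F$ of the first coordinate. In the dyadic case, the corrections (2.3) form such a scheme.

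**Theorem 5.1.** *Let $r>0$, let $w_\ell>0$ satisfy $w_\ell=O(2^{-r\ell})$, and let $g:(0,\infty)\to[1,\infty)$ be nonincreasing. Suppose that either*

*(i) $w_\ell=o(2^{-r\ell})$, or*

*(ii) $g(y)=o(\log^2y)$ as $y\downarrow0$.*

*Then for every multilevel scheme there is a model with*
$$\mathbb E\big[\big(g(W_\theta(v))K_\theta^r+\log^2f_\theta(v)+\log^2p(y^*|\theta)\big)S_\theta^2\big]<\infty$$
*and*
$$\sum_{\ell\ge0}\frac{\mathbb E[D_\ell(\theta,f_\theta)^2S_\theta^2]}{w_\ell}=\infty .$$

*Proof.* We average over randomly placed bumps, following Bakhvalov's method (see [12]), and take a mixed difference over several bumps.

Fix an integer $d>r$. Given an integer $T\ge2$ and a number $a\ge1$, cut the cube into $T$ strips of equal width in the first coordinate. Choose strips $J_1,\dots,J_d$ independently and uniformly. For $u\subseteq\{1,\dots,d\}$, put
$$F_u=e^{-a}+T\sum_{i\in u}\mathbf 1_{J_i},\qquad\text{so that}\qquad IF_u=e^{-a}+|u|.$$
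Fix $\theta$. Run $D_\ell$ on all $2^d$ functions with the same random seed, and set $X_\ell=\sum_u(-1)^{|u|}D_\ell(\theta,F_u)$. By (5.1) and Frullani's formula for the logarithm,
$$\Big|\sum_\ell\mathbb EX_\ell\Big|=\int_0^\infty\exp(-xe^{-a})\,(1-e^{-x})^d\,\frac{dx}x\ge ca. \tag{5.2}$$
The inequality follows by restricting the integral to $1\le x\le e^a$.

If some strip $J_i$ contains no evaluation point of any of the $2^d$ computations, then the computations for $u$ and $u\cup\{i\}$ coincide, and $X_\ell=0$.

To bound the probability that every strip is hit, fix the seed and perform the computations one after another. They use at most $n=2^dc_02^\ell$ evaluations in total. If every strip is hit, the first hitting times $t_1,\dots,t_d$ determine the placement. Indeed, the earlier answers determine the next evaluation point. This point lies in $J_i$ exactly when it is the $t_i$th point, or a later point in the same strip as the $t_i$th. So the next answer is determined as well.

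Hence at most $n^d$ of the $T^d$ placements have all strips hit, and
$$\mathbb P(X_\ell\ne0)\le p_\ell:=\min\big(1,\,2^dc_02^\ell/T\big)^d .$$
Put $\omega(T)=\sum_\ell w_\ell p_\ell$. Since $d>r$, splitting the sum at $2^\ell\approx T$ shows that $\omega(T)=O(T^{-r})$, and that $\omega(T)=o(T^{-r})$ in case (i). By (5.2) and two applications of the Cauchy–Schwarz inequality,
$$c^2a^2\le\Big(\sum_\ell\sqrt{p_\ell\,\mathbb EX_\ell^2}\Big)^2\le2^d\,\omega(T)\sum_u\sum_\ell\frac{\mathbb E\,D_\ell(\theta,F_u)^2}{w_\ell}.$$

Let $\mathfrak m$ be the measure $S_\theta^2q_\lambda(\theta)\,d\theta$. Integrate the last inequality over a set $\Theta$ of finite $\mathfrak m$-measure. There are finitely many choices of $u$ and of the strips, so one fixed function $F$ of the above form satisfies
$$\sum_\ell\frac{\mathbb E[D_\ell(\theta,F)^2S_\theta^2\mathbf 1_\Theta(\theta)]}{w_\ell}\ge c\,\mathfrak m(\Theta)\,\frac{a^2}{\omega(T)}. \tag{5.3}$$

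Every such $F$ satisfies
$$\frac F{IF}\ge\frac{e^{-a}}{d+1},\qquad V_{\rm HK}\Big(\frac F{IF}\Big)\le2T,\qquad I(\log^2F)+\log^2IF\le Ca^2 .$$
Taking $f_\theta=F$ on $\Theta$ therefore contributes at most $C\,\mathfrak m(\Theta)\,U(T,a)$ to the first expectation in the theorem, where
$$U(T,a)=g\Big(\frac{e^{-a}}{d+1}\Big)T^r+a^2\ge1 .$$

The ratio $a^2/(\omega(T)U(T,a))$ is unbounded. In case (i), take $a=1$ and let $T\to\infty$. In case (ii), let $a\to\infty$ with $T^r\ge a^2$. Choose $(T_n,a_n)$, $n\ge1$, for which the ratio exceeds $2^n$.

The measure $\mathfrak m$ is nonzero, $\sigma$-finite and atomless. So for some $c_1>0$ there are disjoint sets $\Theta_n$ with $\mathfrak m(\Theta_n)=c_12^{-n}/U(T_n,a_n)$. On $\Theta_n$, let $f_\theta$ be the function supplied by (5.3), and elsewhere let $f_\theta=1$. The first expectation is then at most $C\sum_n2^{-n}$. Each $\Theta_n$ contributes at least $cc_1$ to the series, which therefore diverges. ∎

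Case (i) shows that level probabilities of order $2^{-r\ell}$ are exactly the limit under (1.2). Taking $r=2$ and $g(y)=\max(1,y^{-2})$ shows that $\sum_\ell4^\ell\mathcal V_\ell<\infty$ is also the best conclusion of this form under the original condition (1.1). Case (ii) shows that the squared logarithm in (1.2) cannot be weakened.

We next show that the ceiling (4.2) is attained by the estimator of [9]. A different coupling is therefore needed for $r>4$.

**Theorem 5.2.** *In the dyadic case with $k=1$, there is a model with $1\le f_\theta\le2$ and $\mathcal A_r<\infty$ for all $r>0$, such that*
$$\limsup_{\ell\to\infty}\ \frac{\mathcal V_\ell}{\ell^{2(s-1)}2^{-4\ell}}>0 .$$

*Proof.* Choose a set $\Theta$ of positive probability on which $S_\theta$ lies between two positive constants. Since $\theta$ has a density, there is a measurable map $x(\theta)$ that is uniform on the cube conditionally on $\Theta$. Let $f_\theta=1+\mathbf 1_{[0,x(\theta))}$ on $\Theta$, and $f_\theta=1$ elsewhere. Then every $\mathcal A_r$ is finite.

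Let $e_\ell$ be the mean square error of $P_1$ at level $\ell$, conditionally on $\Theta$. By (2.1), $e_\ell\to0$. By (3.6), $e_\ell\ge c\,\ell^{s-1}4^{-\ell}$. The two halves have the same law, so the parallelogram identity gives
$$e_{\ell-1}-e_\ell=\tfrac14\,\mathbb E\big[(P_1^0-P_1^1)^2\,\big|\,\Theta\big].$$
Strong concavity of $\log$ on $[1,2]$ gives $\Delta_\ell\ge(P_1^0-P_1^1)^2/32$. Hence
$$c\,\ell^{s-1}4^{-\ell}\le e_\ell\le C\sum_{i>\ell}\mathcal V_i^{1/2}.$$
This is impossible if $\mathcal V_i=o(i^{2(s-1)}2^{-4i})$. ∎

## 6. Examples

We check the hypotheses for two models from [9, Section 6], using Gaussian variational families in the dyadic case. Below, $\Phi$ is the standard normal distribution function.

### 6.1. Approximate Bayesian computation

The data are $n$ independent $N(\theta,1)$ observations with $y^*=0$. The prior is $N(0,1)$, and the ABC kernel is Gaussian with variance $h$. Thus $s=n$ and
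$$f_\theta(v)=(2\pi h)^{-n/2}\prod_{j=1}^n\exp\Big(-\frac{(\theta+\Phi^{-1}(v_j))^2}{2h}\Big).$$
For $h\le2$ we have $I(f_\theta^{-2})=\infty$ for every $\theta$, so (1.1) fails. The experiments in [9] use $h=0.1$.

Each exponential factor rises from 0 to 1 and returns to 0, so $V_{\rm HK}(f_\theta)=2^n(2\pi h)^{-n/2}$. Computing the Gaussian integral for the likelihood gives
$$K_\theta=2^n(1+1/h)^{n/2}\exp\Big(\frac{n\theta^2}{2(1+h)}\Big).$$
Both $S_\theta$ and $I(\log_-^2W_\theta)$ grow at most polynomially in $\theta$. If $q_\lambda$ has variance $\varsigma^2$, it follows that
$$\mathcal A_r<\infty\qquad\text{whenever}\qquad r<\frac{1+h}{n\varsigma^2}.$$
The ABC posterior has variance $(1+h)/(n+1+h)$, for which this range is $r<1+(1+h)/n$. Corollary 4.3 therefore gives finite variance and finite expected cost near the variational optimum, for every $n$ and $h$.

### 6.2. Generalized linear mixed models

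In the random-intercept logistic model for the Six City data, $\theta=(\beta,\log\tau^2)$. The log-likelihood is a sum over children, and we estimate each summand separately. For one child, $s=1$ and
$$f_\theta(v)=\prod_{j=1}^4\varphi\big(\epsilon_j(z_j+\tau\Phi^{-1}(v))\big),\qquad \varphi(x)=\frac1{1+e^{-x}}.$$
Here $\epsilon_j=\pm1$ encodes the response, and $z_j$ is linear in $\beta$.

Since $\varphi(x)\le\min(1,e^x)$, we have $I(f_\theta^{-2})\ge\exp(2\tau^2-2|z_1|)$. The variation of $f_\theta$ is positive and does not depend on $\tau$, while $S_\theta\ge1$ for large $\tau$. As $\tau$ is lognormal given $\beta$, condition (1.1) fails.

On the other hand, $f_\theta$ is log-concave as a function of $\Phi^{-1}(v)$ and is bounded by 1. Hence $V_{\rm HK}(f_\theta)\le2$. Using $\varphi(x)\ge e^{-|x|}/2$, and restricting the likelihood integral to $|\tau\Phi^{-1}(v)|\le1$, we obtain
$$K_\theta\le C(1+\tau)e^{C\|\beta\|_2},\qquad \log_-W_\theta(v)\le C\big(1+\|\beta\|_2+\tau|\Phi^{-1}(v)|\big).$$
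So $\mathcal A_r<\infty$ for every $r$ and every Gaussian $q_\lambda$. By (4.2), the antithetic SF correction of [9] satisfies $\mathcal V_\ell=O(2^{-4\ell})$, and the correction of order $k$ satisfies $\mathcal V_\ell=O(2^{-(2k+2)\ell})$. These rates are asymptotic, and the moments of $K_\theta$ in the constants can be large.

## 7. Concluding remarks

For integrands of bounded Hardy–Krause variation, the attainable decay of the multilevel corrections is determined by the moments of the relative variation. An $r$th moment with a squared logarithmic weight gives rate $r$, and no multilevel scheme does better. The usual antithetic coupling attains this rate for $r<4$, and higher-order couplings attain it for all $r$.

The constants grow with $s$ and $k$, so the results do not assert a gain at small sample sizes. The lower bound concerns schemes whose level probabilities and level budgets are fixed in advance. We have not shown that the hypothesis for the RP gradient is optimal, and integrands of infinite variation are outside the present analysis.
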